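# Domains of robustness of concave maximum likelihood estimators: the sharp gauge and the exceptional sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an identifiable model whose log-density is continuous in the observation and concave in a $d$-dimensional parameter. A criterion of Krätschmer, Schied and Zähle yields qualitative robustness of the maximum likelihood estimator on the parametric family when this family is a w-set for the gauge functions $|\log f_\theta|$. We determine how far this hypothesis can be weakened. For $d=1$ it can be dropped. For $d\ge2$ and continuous nondecreasing $\varphi$, the gauges $\varphi(|\log f_\theta|)$ suffice in all such models if and only if $\liminf_{t\to\infty}\varphi(t)/\log t>0$. Below this threshold the estimator can be nowhere robust, and inconsistent on a dense $G_\delta$-set. For $d\ge2$ we also characterize, in terms of convex geometry alone, the compact parameter sets on which robustness or consistency can fail by a fixed amount. These sets are Lebesgue null, include all compact sets of Hausdorff dimension less than $d-1$, and can have dimension $d$.

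## 1 Introduction and problem statement

Maximum likelihood estimators are seldom robust in the sense of Hampel [7]. Building on [16], Krätschmer, Schied and Zähle [9] showed that they may still be robust on their own parametric family. Their argument rests on concavity of the log-likelihood and on local uniform integrability of the log-densities. The purpose of this paper is to find out how much integrability is really needed, and what remains true without any.

Let $E$ be a Polish space, $\lambda$ a $\sigma$-finite Borel measure on $E$, and $\Theta\subseteq\mathbb R^d$ open and convex. We call a family of probability measures $\mu_\theta=f_\theta\lambda$, $\theta\in\Theta$, a *concave model* if

- $f_\theta$ is positive and continuous for every $\theta$,
- $\theta\mapsto\log f_\theta(x)$ is concave for every $x$,
- $\mu_\theta\ne\mu_\vartheta$ for $\theta\neq\vartheta$.

This is the setting of [9, Section 4.1.1] with identifiability added. Let $X_1,X_2,\dots$ be i.i.d. with law $\mu_\theta$ under $\mathbb P^\theta$, and put $L_n(\vartheta):=\prod_{i\le n}f_\vartheta(X_i)$. A *maximum likelihood estimator* (MLE) is a sequence of $\Theta$-valued statistics $\widehat T_n=\widehat T_n(X_1,\dots,X_n)$ which maximize $L_n$ whenever a maximizer exists. We write $\mathcal L_n^\theta$ for the law of $\widehat T_n$ under $\mathbb P^\theta$ and $\pi$ for the Prohorov metric. For $S\subseteq\Theta$ let $\mathcal M_S:=\{\mu_\theta:\theta\in S\}$. Closed Euclidean balls are denoted by $B(y,r)$.

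**Definition 1.1** ([9]). The sequence $(\widehat T_n)$ is *$\mathcal M_S$-robust at* $\mu_\theta\in\mathcal M_S$ if $\sup_n\pi(\mathcal L_n^\theta,\mathcal L_n^\vartheta)\to0$ as $\mu_\vartheta\to\mu_\theta$ weakly within $\mathcal M_S$. It is *robust on $\mathcal M_S$* if this holds at every point of $\mathcal M_S$.

Let $(\chi_k)$ be gauge functions, that is, continuous maps $E\to[0,\infty)$. A set $\mathcal M$ of laws integrating all $\chi_k$ is a *w-set for $(\chi_k)$* if the maps $\mu\mapsto\int\chi_k\,d\mu$ are weakly continuous on $\mathcal M$. By [9, Theorem 2.3], this holds if and only if for all $\mu\in\mathcal M$, $k\in\mathbb N$ and $\varepsilon>0$ there are $a>0$ and a weak neighborhood $U$ of $\mu$ with
$$\int\chi_k\mathbf 1_{\{\chi_k\ge a\}}\,d\nu\le\varepsilon\qquad\text{for all }\nu\in\mathcal M\cap U.\tag{1}$$

Let $(\theta_k)$ enumerate $\Theta\cap\mathbb Q^d$ and put $\psi_k:=|\log f_{\theta_k}|$. The following two criteria are known.

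**(I)** If the MLE comes from a uniquely determined maximum likelihood functional and $\mathcal M_S$ is a w-set for $(\psi_k)$, then the MLE is robust on $\mathcal M_S$ [9, Theorems 2.6 and 4.3].

**(II)** If all $\psi_k$ are $\mu_\theta$-integrable, then the MLE is strongly consistent at $\theta$. This belongs to the theory of convex M-estimation of Haberman [6] and Niemiro [12]. The recent treatment by Brunel [3] also assumes an integrable loss.

Theorem 2.2 shows that $\psi_k$ can be replaced by $\log(1+\psi_k)$ in both criteria. The next example shows the size of the gain.

**Example 1.2.** Let the covariate $Z\in\mathbb R^d$ have a fixed law not concentrated on a hyperplane. Given $Z$, let $Y$ be Poisson with mean $e^{\langle\theta,Z\rangle}$. For $\lambda=\mu_0$ we have $\log f_\theta=Y\langle\theta,Z\rangle-e^{\langle\theta,Z\rangle}+1$, so (I) with $S=\mathbb R^d$ requires all exponential moments of $Z$. On the other hand, $\log(1+\psi_k)\le C_k(1+|Z|+\log(1+Y))$. For $|\theta|\le R$, the variable $Y$ is stochastically dominated by a Poisson variable with conditional mean $e^{R|Z|}$. By Jensen's inequality, the new criterion therefore needs only $\mathbb E|Z|<\infty$. ◇

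Our first main result, Theorem 2.3, constructs models which show that the logarithm cannot be improved for any $d\ge2$. In particular, an MLE can be inconsistent in a correctly specified model with two parameters and a strictly concave log-likelihood. Our second main result, Theorem 2.8, identifies the compact parameter sets on which such failures can occur with a fixed size. All results concern data distributions inside the parametric family.

Inconsistent MLEs are classical [1, 10], but we know of no earlier example in a concave model. The nearest construction seems to be that of Feldman [5], who showed that empirical risk minimization with non-Lipschitz convex losses has unbounded sample complexity in the plane. His losses need not be log-densities. Here the constraint that $\int f_\theta\,d\lambda=1$ for every $\theta$ is the main difficulty. It is responsible both for the logarithmic threshold and for the smallness of the exceptional sets.

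Three tools are adapted from elsewhere. Lemma 5.2 is a Hellinger estimate in the manner of [8, Chapter I]. Proposition 2.7 uses Doob's martingale argument [4]. The separation argument for Lemma 4.4 is modeled on the duality between peak sets and annihilating measures [2].

Section 2 states the results, Section 3 gives examples of exceptional sets, and Section 4 constructs the models. The longer proofs are collected in Sections 5 and 6.

## 2 The logarithmic gauge, thin sets, and robustness

We first note that the weak topology on a concave model is the topology of the parameter.

**Lemma 2.1.** *In a concave model, $\theta\mapsto\mu_\theta$ is continuous in total variation, and weak convergence $\mu_{\vartheta_i}\to\mu_\theta$ implies $\vartheta_i\to\theta$.*

**Theorem 2.2.** *Consider a concave model and a set $S\subseteq\Theta$. Assume that $d=1$, or that $\mathcal M_S$ is a w-set for $(\log(1+\psi_k))$. Then every MLE is strongly consistent at each $\theta\in S$ and robust on $\mathcal M_S$.*

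**Theorem 2.3.** *Let $d\ge2$, and let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\liminf_{t\to\infty}\varphi(t)/\log t=0$. There are two concave models with $\Theta=\mathbb R^d$ and the following properties. In both, $\log L_n$ is always strictly concave and attains its maximum, and $\mathcal M_\Theta$ is a w-set for $(\varphi\circ\psi_k)$.*

*(i) In the first model, $\int|\log f_\vartheta|\,d\mu_\theta<\infty$ for all $\theta,\vartheta$, and the MLE is strongly consistent everywhere. It is not robust on $\mathcal M_\Theta$.*

*(ii) In the second model, the MLE is not $\mathcal M_\Theta$-robust at any point. For all $\theta$ in a dense $G_\delta$-set it is not weakly consistent, and $\limsup_n|\widehat T_n|=\infty$ holds $\mathbb P^\theta$-a.s.*

If instead $\liminf\varphi(t)/\log t>0$, then $\log(1+t)\le C(1+\varphi(t))$ for some $C$. Together with (1) this gives the exact threshold.

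**Corollary 2.4.** *For $d\ge2$ and continuous nondecreasing $\varphi:[0,\infty)\to[0,\infty)$, the following are equivalent.*

*(a) In every $d$-parameter concave model in which $\mathcal M_\Theta$ is a w-set for $(\varphi\circ\psi_k)$, every MLE is robust on $\mathcal M_\Theta$.*

*(b) In every such model, every MLE is weakly consistent at all parameters.*

*(c) $\liminf_{t\to\infty}\varphi(t)/\log t>0$.*

**Remark 2.5.** In model (i), a unique maximum likelihood functional exists on the set of all laws integrating every $\psi_k$; see Section 5.4. This set contains $\mathcal M_\Theta$. So the w-set property is the only hypothesis of (I) that fails. ◇

We now drop all integrability assumptions. The relevant notion of smallness does not refer to statistics.

**Definition 2.6.** For $r>0$, let $\mathcal S_r$ be the set of compactly supported finite signed Borel measures $m=m^+-m^-$ on $\mathbb R^d$ such that
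$$m(C)\ge0\quad\text{for every closed convex set }C\text{ with }r<\operatorname{diam}C\le\infty.$$
A Borel set $N$ is *$r$-thin* if $m^-(N)=0$ for all $m\in\mathcal S_r$. It is *thin* if it is $r$-thin for some $r>0$.

**Proposition 2.7.** *Consider an MLE in a concave model, and let $m\in\mathcal S_r$ have support in $\Theta$. For $m^-$-almost every $\theta$ with $B(\theta,r)\subseteq\Theta$, we have $\limsup_n|\widehat T_n-\theta|\le r$ $\mathbb P^\theta$-a.s. In particular, if $\Theta=\mathbb R^d$, then the Borel set*
$$N_r:=\big\{\theta:\ \mathbb P^\theta[\limsup\nolimits_n|\widehat T_n-\theta|>r]>0\big\}$$
*is $r$-thin.*

For compact sets there is no further obstruction.

**Theorem 2.8.** *Let $d\ge2$ and let $K\subset\mathbb R^d$ be compact. The following are equivalent, where all models have $\Theta=\mathbb R^d$.*

*(a) $K$ is thin.*

*(b) For some MLE in some concave model and some $r>0$, we have $K\subseteq N_r$.*

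*(c) For some MLE in some concave model and some $c>0$,*
$$\limsup\nolimits_n\mathbb P^\theta[|\widehat T_n-\theta|>c]\ge c\qquad\text{for all }\theta\in K.$$

*(d) For some MLE in some concave model and some $c>0$,*
$$\sup\nolimits_n\pi(\mathcal L_n^\theta,\mathcal L_n^\vartheta)\ge c\qquad\text{for all distinct }\theta,\vartheta\in K.$$

Under (d), the MLE is robust on $\mathcal M_S$ with $S\subseteq K$ only if $S$ is discrete.

**Corollary 2.9.** *Let $d\ge2$ and let $\Pi$ be an atomless Borel probability measure on $\Theta=\mathbb R^d$. The following are equivalent.*

*(a) $\Pi$ vanishes on all thin compact sets.*

*(b) Every MLE in every concave model is strongly consistent at $\Pi$-almost every parameter.*

*(c) For every MLE in every concave model and every $\varepsilon>0$, there is a compact set $S$ with $\Pi(S)>1-\varepsilon$ such that the MLE is robust on $\mathcal M_S$.*

## 3 Examples of thin and non-thin sets

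In this section $d\ge2$. A *tube of radius $w$* is the closed $w$-neighborhood of a line.

**Proposition 3.1.** *Let $\nu$ be a finite Borel measure on $\mathbb R^d$. Suppose there is $A<\infty$ such that, for all $w>0$, every tube of radius $w$ has $\nu$-measure at most $Aw^{d-1}$. Then $\nu$ vanishes on thin sets. Moreover, every MLE in every concave model is strongly consistent at $\nu$-almost every $\theta\in\Theta$.*

This applies to Lebesgue measure on any ball. Hence, with no integrability assumption, an MLE in a concave model is strongly consistent at Lebesgue-almost every parameter.

**Proposition 3.2.** *Every Borel set of $\sigma$-finite $(d-1)$-dimensional Hausdorff measure is $r$-thin for all $r>0$.*

**Example 3.3.** Shmerkin and Suomala constructed a compact set of Hausdorff dimension $d-1$ that carries a probability measure as in Proposition 3.1; see [15, Theorem 1.1 and Section 4]. This set is not thin. So $d-1$ is the smallest dimension of a non-thin compact set. ◇

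**Example 3.4.** Let $A$ consist of the numbers $\sum_{i\ge1}a_i2^{-i}$ with $a_i\in\{0,1\}$, where $a_i=0$ whenever $k^3<i\le k^3+k$ for some $k\in\mathbb N$. Only $o(n)$ of the first $n$ digits are prescribed. By the mass distribution principle, the compact set $A\times[0,1]^{d-1}$ has Hausdorff dimension $d$. We show in Section 6.3 that it is thin. ◇

## 4 Examples of concave models

For a positive function $g$ on $\mathbb R^d$, let $\Lambda(g)$ be the Lipschitz constant of $\log g$. A *concave partition* is a countable indexed family $G$ of positive log-concave functions with
$$\sum_{g\in G}g\equiv1,\qquad\Lambda(G):=\sup_{g\in G}\Lambda(g)<\infty.$$
The *mass* of a subfamily at $\theta$ is the sum of its values at $\theta$. We call $g$

- *$M$-steep on $V$* if for each $\vartheta\in V$ there is $z$ with $\log g(z)-\log g(\vartheta)>M|z-\vartheta|$;
- *$\eta$-centered at $\theta$* if $g(\vartheta)\le g(\theta)$ whenever $|\vartheta-\theta|\ge\eta$.

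The first lemma takes care of normalization.

**Lemma 4.1.** *Let $L\ge1$ and $q\ge0$. Let $h_1,\dots,h_q$ be positive and log-concave, with $\Lambda(h_a)\le L$ and $\sum_ah_a\le1$. Then there is a concave partition $G$ with $\Lambda(G)\le2dL$ that has members $g_1,\dots,g_q$ satisfying $h_a/2\le g_a\le2h_a$. For every $\theta$, those of its other members that are not $4L^{-1/2}$-centered at $\theta$ have mass at most $L^{-1/2}$ at $\theta$.*

**Proof.** The function $1-\sum_ah_a$ is continuous and nonnegative, so it is the increasing limit of its lower dyadic step functions. Hence it equals $\sum_ic_i\mathbf 1_{Q_i}$, with $c_i>0$ and half-open cubes $Q_i$ of diameter at most $L^{-1/2}$.

Let $Z$ have density $\kappa(z)\propto e^{-2dL|z|}$. Let $G$ consist of the functions $g_a:=h_a*\kappa$ and $c_i\mathbf 1_{Q_i}*\kappa$. They sum to one and inherit the bound $\Lambda\le2dL$ from $\kappa$. They are log-concave because convolution preserves log-concavity [13].

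The variable $|Z|$ is Gamma distributed, with $\mathbb E|Z|=1/(2L)$ and $\mathbb Ee^{L|Z|}=(1-\frac1{2d})^{-d}\le2$. Jensen's inequality gives $\mathbb Ee^{-L|Z|}\ge1/2$. Thus $h_a/2\le g_a\le2h_a$.

If $\operatorname{dist}(\theta,Q_i)\le L^{-1/2}$ and $|\vartheta-\theta|\ge4L^{-1/2}$, then every point of $Q_i$ is at least as close to $\theta$ as to $\vartheta$. So the corresponding member is centered. The remaining cubes contribute at most $\mathbb P[|Z|>L^{-1/2}]\le L^{-1/2}$ at $\theta$. □

### 4.1 The model associated with a sequence of partitions

Let $G_1,G_2,\dots$ be concave partitions, and let $n_1\ge4$ and $n_{j+1}\ge2n_j$ be integers. Put $p_j:=1/n_j$, $p_0:=1-\sum_{j\ge1}p_j$ and $G_0:=\{1\}$.

Under $\mu_\theta$, an observation has two independent parts. The first is a vector $Y\in\mathbb R^d$ with density proportional to $\exp(-\sqrt{1+|y-\theta|^2})$. The second is a label, which equals $(j,g)$ with probability $p_jg(\theta)$ for $j\ge0$ and $g\in G_j$. We call $j$ the *level* of the observation. Its law does not depend on $\theta$.

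Thus $E$ is the product of $\mathbb R^d$ and a countable discrete space. For $\lambda:=\mu_0$ we get
$$\log f_\theta(y,j,g)=\sqrt{1+|y|^2}-\sqrt{1+|y-\theta|^2}+\log\frac{g(\theta)}{g(0)},\qquad|\log f_\theta|\le|\theta|(1+\Lambda(g)).\tag{2}$$
This is a concave model on $\mathbb R^d$, since the law of $Y$ identifies $\theta$. The function $\log L_n$ is strictly concave, and it tends to $-\infty$ at infinity because $g\le1$. So the MLE exists and is unique. Put
$$\Gamma_j:=\Big\lceil1+\max_{l<j}\Lambda(G_l)\Big\rceil.$$

**Lemma 4.2.** *(i) Let $V$ be a ball. If the members of $G_j$ that are $n_j\Gamma_j$-steep on $V$ have mass at least $c$ at $\theta$, then $\mathbb P^\theta[\widehat T_{n_j}\notin V]\ge c/16$.*

*(ii) Assume $n_j\ge\Gamma_j$ and $n_{j+1}/n_j\to\infty$. Suppose that, along a subsequence, the members of $G_j$ that are not $1/j$-centered at $\theta$ have mass at most $1/j$ at $\theta$. Then $\widehat T_{n_j}\to\theta$ in $\mathbb P^\theta$-probability along this subsequence.*

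### 4.2 Two kinds of partitions

The first partition is built from a fan of narrow ridges through the origin. Each ridge rises exponentially, but the ridges separate so quickly that their sum stays bounded. This requires a second parameter.

**Lemma 4.3.** *Let $d\ge2$, $\delta\in(0,1]$ and $R\ge1$. There is $C=C(d,\delta,R)$ such that for every $M\in\mathbb N$ some concave partition $G$ has the following properties.*

*(a) $\Lambda(G)\le e^{CM}$.*

*(b) A finite family of members that are $M$-steep on $B(0,R)$ has mass at least $1/16$ at $0$.*

*(c) $\sum_{g\in G}g(\theta)\Lambda(g)\le C$ whenever the second coordinate of $\theta$ has modulus at least $4\delta$.*

The second partition is obtained by duality.

**Lemma 4.4.** *There is $c_d\in(0,1)$ with the following property. Let $K\subset\mathbb R^d$ be compact and $r$-thin, possibly empty, and let $M\ge1$ and $\eta\in(0,1]$. Then some concave partition satisfies (a) and (b).*

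*(a) For $\theta\in K$, the members that are $M$-steep on $B(\theta,r/8)$ have mass at least $c_d$ at $\theta$.*

*(b) For $\operatorname{dist}(\theta,K)\ge\eta$, the members that are not $\eta$-centered at $\theta$ have mass at most $\eta$ at $\theta$.*

## 5 Proofs of results from Section 2

### 5.1 Proof of Lemma 2.1

Pointwise convergence of finite concave functions on $\Theta$ is locally uniform [14, Theorem 10.8]. Hence $f_\theta(x)$ is jointly continuous. Scheffé's lemma gives the first claim.

Suppose that $\mu_{\vartheta_i}\to\mu_\theta$ weakly while $|\vartheta_i-\theta|\ge\rho>0$, where $B(\theta,\rho)\subseteq\Theta$. Let $\zeta_i$ be the point of the segment $[\theta,\vartheta_i]$ at distance $\rho$ from $\theta$. We may assume $\zeta_i\to\zeta$. Put
$$A:=\{f_\zeta<f_\theta\},\qquad A_l:=A\cap\operatorname{int}\bigcap_{i\ge l}\{f_{\zeta_i}<f_\theta\}.$$
The sets $A_l$ are open, and they increase to $A$ by joint continuity. Concavity gives $f_{\vartheta_i}\le f_{\zeta_i}$ on $A_l$ for $i\ge l$. By the portmanteau theorem,
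$$\mu_\theta(A_l)\le\liminf_i\mu_{\vartheta_i}(A_l)\le\lim_i\mu_{\zeta_i}(A_l)=\mu_\zeta(A_l).$$
So $\mu_\theta(A)\le\mu_\zeta(A)$. This forces $\mu_\theta=\mu_\zeta$, although $\zeta\ne\theta$. □

### 5.2 Proof of Theorem 2.2

The first lemma is a variant of [16, Theorem 2.1].

**Lemma 5.1.** *Let $\theta_*\in S$. Suppose that for each $\varepsilon>0$ there are $n_0$ and a neighborhood $U$ of $\theta_*$ in $S$ with $\mathbb P^\theta[|\widehat T_n-\theta|>\varepsilon]\le\varepsilon$ for all $\theta\in U$ and $n\ge n_0$. Then $(\widehat T_n)$ is $\mathcal M_S$-robust at $\mu_{\theta_*}$.*

**Proof.** For $\theta\in U$ and $n\ge n_0$ we have $\pi(\mathcal L_n^\theta,\mathcal L_n^{\theta_*})\le2\varepsilon+|\theta-\theta_*|$. For $n<n_0$ this distance is at most $n_0\|\mu_\theta-\mu_{\theta_*}\|_{\rm TV}$. Now apply Lemma 2.1. □

Suppose that $B(\theta,2\rho)\subseteq\Theta$, and define
$$D_n:=\Big\{\max_{|\vartheta-\theta|=\rho}L_n(\vartheta)\ge L_n(\theta)\Big\},\qquad\alpha(\theta):=\max_{\rho/2\le|\vartheta-\theta|\le2\rho}\int\sqrt{f_\theta f_\vartheta}\,d\lambda<1.$$
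Outside $D_n$, concavity shows that $L_n$ has a maximizer and that $|\widehat T_n-\theta|<\rho$.

**Lemma 5.2.** *Let $\Lambda_n$ be the Lipschitz constant of $\log L_n$ on $B(\theta,2\rho)$. For $t\ge2/\rho$,*
$$\mathbb P^\theta[D_n\cap\{\Lambda_n\le t\}]\le2(2\rho t)^d\alpha(\theta)^n.$$
*If $d=1$, then $\mathbb P^\theta[D_n]\le2\alpha(\theta)^n$.*

**Proof.** Let $I$ be the integral of $(L_n(\vartheta)/L_n(\theta))^{1/2}$ over the shell $\rho/2\le|\vartheta-\theta|\le2\rho$. Let $\omega$ be the volume of the unit ball. By Fubini's theorem, $\mathbb E^\theta I\le\omega(2\rho)^d\alpha(\theta)^n$. On the event in question, the integrand is at least $e^{-1/2}$ on a ball of radius $1/t$ inside the shell. So $I\ge e^{-1/2}\omega t^{-d}$ there, and Markov's inequality applies. For $d=1$, apply Markov's inequality to the integrand at the two points $\theta\pm\rho$. □

**Proof of Theorem 2.2.** Fix $\theta_*\in S$. Take any $\rho>0$ such that $B(\theta_*,3\rho)$ lies in the interior of a closed cube in $\Theta$ with rational vertices. By compactness and identifiability, $\alpha:=\sup_{|\theta-\theta_*|\le\rho}\alpha(\theta)<1$. For $d=1$, both claims follow from Lemmas 5.1 and 5.2 and the Borel–Cantelli lemma.

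In general, let $\psi$ be the maximum of the $\psi_k$ that belong to the vertices and the center of the cube. Concavity gives $\log f_\vartheta\ge-\psi$ on the cube. Reflection in the center then gives
$$|\log f_\vartheta|\le3\psi\quad\text{for all }\vartheta\text{ in the cube}.\tag{3}$$
Hence $\vartheta\mapsto\log f_\vartheta(x)$ is $C\psi(x)$-Lipschitz on $B(\theta_*,3\rho)$, for a constant $C\ge1$.

Put $Z:=\log(1+C\psi)$ and choose $\beta>0$ with $e^{2\beta d}\alpha<1$. Suppose that $Z(X_i)\le\beta\max(i,n_0)$ for all $i$, with $n_0$ large. Then $\Lambda_n\le ne^{\beta n}\le e^{2\beta n}$ for all $n\ge n_0$. The probability that this supposition fails is at most
$$\sum_{i\ge1}\mu_\theta[Z>\beta\max(i,n_0)]\le\frac1\beta\int Z\mathbf 1_{\{Z>\beta n_0\}}\,d\mu_\theta.$$
So Lemma 5.2 gives, for $|\theta-\theta_*|\le\rho$,
$$\mathbb P^\theta\Big[\sup_{n\ge n_0}|\widehat T_n-\theta|>\rho\Big]\le\frac1\beta\int Z\mathbf 1_{\{Z>\beta n_0\}}\,d\mu_\theta+2(2\rho)^d\sum_{n\ge n_0}(e^{2\beta d}\alpha)^n.$$
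The function $Z$ is at most $\log C$ plus a finite maximum of functions $\log(1+\psi_k)$. By (1), the right side can be made arbitrarily small, uniformly on a suitable neighborhood of $\theta_*$ in $S$, by taking $n_0$ large. Since $\rho$ can be arbitrarily small, this proves strong consistency, and Lemma 5.1 gives robustness. □

### 5.3 Proof of Proposition 2.7

Fix $y\in\mathbb Q^d$ and a rational $\varepsilon>0$ with $B(y,r+\varepsilon)\subseteq\Theta$. Let $\sigma:=m^+$ and let $\nu$ be the restriction of $m^-$ to $B(y,\varepsilon)$. We may assume $\nu\neq0$.

The mixtures $\mathbb P^\nu:=\int\mathbb P^\theta\,\nu(d\theta)$ and $\mathbb P^\sigma:=\int\mathbb P^\theta\,\sigma(d\theta)$ are mutually singular. Indeed, let $H\subseteq\Theta$ be a countable union of compact sets which carries $\nu$ and has $\sigma(H)=0$. The event that the empirical measures converge weakly to an element of $\mathcal M_H$ has $\mathbb P^\theta$-probability $\mathbf 1_H(\theta)$.

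On the first $n$ coordinates, the density of $\mathbb P^\sigma$ with respect to $\mathbb P^\nu$ is $\int L_n\,d\sigma/\int L_n\,d\nu$. By martingale convergence and singularity, it tends to zero $\mathbb P^\nu$-a.e.

Whenever this ratio is less than one, the layer cake formula provides $t>0$ with
$$\sigma[L_n\ge t]<\nu[L_n\ge t].$$
The closure $C$ of $\{L_n\ge t\}$ is convex, and $C\cap\Theta=\{L_n\ge t\}$. Hence $m(C)<0$, and so $\operatorname{diam}C\le r$. Since $C$ meets $B(y,\varepsilon)$, it is a compact subset of $B(y,r+\varepsilon)$. Therefore $L_n$ attains its maximum, and $\widehat T_n\in C$.

Thus for $\nu$-almost every $\theta$ we have $\limsup_n|\widehat T_n-\theta|\le r+2\varepsilon$ $\mathbb P^\theta$-a.s. There are only countably many pairs $(y,\varepsilon)$, so the claim follows. □

### 5.4 Proof of Theorem 2.3

For every $a>0$,
$$\liminf_{n\to\infty}\varphi(e^{an})/n=0.\tag{4}$$
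To see this, take $t_i\to\infty$ with $\varphi(t_i)/\log t_i\to0$, put $n=\lfloor a^{-1}\log t_i\rfloor$, and use monotonicity.

Let $(y_j)$ be any sequence in $\mathbb R^d$. Let $C_j$ be the constant of Lemma 4.3 for $\delta=2^{-j-4}$ and $R=j$. Suppose the levels below $j$ have been constructed, so that $\Gamma_j$ is known. By (4), we can choose $n_j\ge\max(4,2n_{j-1},2^jC_j)$, where $n_0:=0$, such that
$$\varphi\big(j(1+e^{C_j\Gamma_jn_j})\big)\le2^{-j}n_j.$$
Let $G_j$ be the partition of Lemma 4.3 for $M=n_j\Gamma_j$, translated by $y_j$. Consider the model of Section 4.1.

By (2), $\varphi\circ\psi_k\le\varphi(|\theta_k|(1+\Lambda(G_j)))$ on level $j$. For $j\ge|\theta_k|$ this bound is at most $2^{-j}/p_j$. So $\varphi\circ\psi_k$ is dominated by an integrable function of the level, whose law is free of $\theta$. By (1), $\mathcal M_\Theta$ is a w-set for $(\varphi\circ\psi_k)$.

The finite family in Lemma 4.3(b) has mass above $1/32$ on an open neighborhood $U_j\subseteq B(y_j,1)$ of $y_j$. Lemma 4.2(i) therefore gives
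$$\mathbb P^\theta[|\widehat T_{n_j}-\theta|>j-1]\ge1/512\qquad\text{for all }\theta\in U_j.\tag{5}$$

**(i)** Take $y_j:=(0,2^{-j},0,\dots,0)$, and write $u$ for the second coordinate of $\theta$. The slabs $\{|u-2^{-j}|<2^{-j-2}\}$ are pairwise disjoint. So for fixed $\theta$, Lemma 4.3(c) gives
$$p_j\sum_{g\in G_j}g(\theta)\Lambda(g)\le2^{-j}$$
for all $j$ with at most one exception. The exceptional term is finite. By (2), every $\log f_\vartheta$ is $\mu_\theta$-integrable. Theorem 2.2 with $S=\{\theta\}$ gives strong consistency at every $\theta$.

In particular, $\mathcal L^0_{n_j}$ converges weakly to the point mass at $0$. By (5), $\liminf_j\pi(\mathcal L_{n_j}^{y_j},\mathcal L^0_{n_j})\ge1/512$, although $y_j\to0$. So robustness fails at $\mu_0$.

To verify Remark 2.5, let $\mu$ integrate all $\psi_k$. The function $\theta\mapsto\int\log f_\theta\,d\mu$ is finite by (3), and it is strictly concave. For a unit vector $v$, the quotient $t^{-1}\log f_{tv}$ decreases to a limit at most $-1$ as $t\to\infty$. By monotone convergence, so does its integral. The concave function thus tends to $-\infty$ along every ray from $0$, and so it has a unique maximizer.

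**(ii)** Let $(y_j)$ visit each point of $\mathbb Q^d$ infinitely often. Then $N:=\bigcap_l\bigcup_{j\ge l}U_j$ is a dense $G_\delta$-set. For $\theta\in N$, (5) rules out weak consistency. It also shows that the event $\{\limsup_n|\widehat T_n|=\infty\}$ has positive probability. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law.

Every nonempty open set contains a point $\theta\in N$. By Proposition 3.1, it also contains a point $\vartheta$ at which the MLE is consistent. By (5), $\sup_n\pi(\mathcal L_n^\theta,\mathcal L_n^\vartheta)\ge1/512$. Hence robustness fails at every point. □

### 5.5 Proof of Theorem 2.8 and Corollary 2.9

**(a)⇒(c) and (a)⇒(d).** Let $K$ be $r$-thin. Consider the intersections of $K$ with closed balls of rational center and radius. They are $r$-thin, and they include $K$ and $\emptyset$. Let $(K_j)$ list each of them infinitely often.

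Put $n_0:=0$. Recursively choose $n_j\ge\max(4,\Gamma_j,jn_{j-1})$, and then take $G_j$ from Lemma 4.4 for $K_j$, $M=n_j\Gamma_j$ and $\eta=1/j$. Put $c:=\min(r,c_d)/16$. By Lemma 4.2(i),
$$\mathbb P^\theta[|\widehat T_{n_j}-\theta|>r/8]\ge c_d/16\qquad\text{for }\theta\in K_j.\tag{6}$$
This proves (c).

Now let $\theta\ne\vartheta$ lie in $K$. If $|\theta-\vartheta|>r/16$, use the subsequence with $K_j=\emptyset$. By Lemma 4.2(ii), the two laws converge to the point masses at $\theta$ and $\vartheta$, whose distance is at least $c$.

Otherwise use a subsequence on which $K_j$ is a fixed set containing $\theta$ but not $\vartheta$. Along it, $\mathcal L^\vartheta_{n_j}$ converges to the point mass at $\vartheta$. By (6), $\mathcal L^\theta_{n_j}$ has mass at least $c$ outside $B(\vartheta,c)$. This proves (d).

**(c)⇒(b).** Fatou's lemma gives $K\subseteq N_{c/2}$.

**(b)⇒(a).** This is Proposition 2.7.

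**(d)⇒(a).** Put $r:=c/6$. The set $K\setminus N_r$ is covered by the sets
$$S_l:=\{\theta\in K:\ \mathbb P^\theta[|\widehat T_n-\theta|>2r]\le2r\text{ for all }n\ge l\},\qquad l\in\mathbb N.$$
Let $\theta\in S_l$. As in Lemma 5.1, every $\vartheta\in S_l$ close enough to $\theta$ satisfies $\sup_n\pi(\mathcal L_n^\theta,\mathcal L_n^\vartheta)\le5r<c$. So $S_l$ is discrete, and hence countable. By Propositions 2.7 and 3.2, $K$ is $r$-thin. □

**Proof of Corollary 2.9.** Under (a), Proposition 2.7 and inner regularity give $\Pi(N_r)=0$ for all $r>0$. This is (b).

Under (b), Egorov's theorem gives a compact set $S$ with $\Pi(S)>1-\varepsilon$ on which $\mathbb E^\theta[|\widehat T_n-\theta|\wedge1]\to0$ uniformly. Lemma 5.1 then gives (c).

Finally, suppose $\Pi(K)>0$ for a thin compact set $K$, and take the MLE of Theorem 2.8(d). If it is robust on $\mathcal M_S$, then $S\cap K$ is countable. So $\Pi(S)\le1-\Pi(K)$, and (c) fails. □

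## 6 Remaining proofs

### 6.1 Proof of Proposition 3.1

Fix $y\in\mathbb R^d$ and $r=10\rho>0$. Put $B:=B(y,\rho)$ and $\Sigma:=\{x:2\rho\le|x-y|\le5\rho\}$. We claim that there is $A'<\infty$ with
$$\nu(C\cap B)\le A'\operatorname{vol}(C\cap\Sigma)\tag{7}$$
for all closed convex $C$ with $\operatorname{diam}C>r$.

We may assume that $C$ meets $B$. Then $C$ contains a point $z$ with $|z-y|=5\rho$. Let $D$ be the convex hull of $(C\cap B)\cup\{z\}$. Then $\operatorname{diam}D\ge4\rho$ and $\frac12(D+z)\subseteq C\cap\Sigma$. In particular, $\operatorname{vol}D\le2^d\operatorname{vol}(C\cap\Sigma)$.

If $D$ lies in a hyperplane, it is covered by $O(w^{2-d})$ tubes of radius $w$ as $w\to0$, so $\nu(D)=0$.

Otherwise, John's ellipsoid theorem places $D$ in a box with sides $a_1\ge\dots\ge a_d>0$ and $a_1\cdots a_d\le C_d\operatorname{vol}D$. Here $a_1\ge4\rho/\sqrt d$. The box is covered by at most $\prod_{i\ge2}(2a_i/a_d)$ tubes of radius $\sqrt d\,a_d$. Hence
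$$\nu(D)\le A(2\sqrt d)^{d-1}a_2\cdots a_d\le C_d'A\rho^{-1}\operatorname{vol}D,$$
which proves (7).

Thus $m:=A'\operatorname{vol}|_\Sigma-\nu|_B$ belongs to $\mathcal S_r$, is supported in $B(y,r/2)$, and has $m^-=\nu|_B$. Letting $y$ range over $\mathbb Q^d$ shows that $\nu$ vanishes on $r$-thin sets. For the consistency claim, apply Proposition 2.7 for all rational $y$ and $r$ with $B(y,2r)\subseteq\Theta$. □

### 6.2 Proof of Proposition 3.2

It suffices to treat a Borel set $N$ with $\mathcal H^{d-1}(N)<\infty$. Let $m\in\mathcal S_r$ and $\nu:=m^-|_N$. For a finite measure $\tau$ and $w\ge0$, put
$$V_w^\tau(y):=\int\max(w,|z-y|)^{1-d}\,\tau(dz)=(d-1)\int_w^\infty\tau(B(y,t))\,t^{-d}\,dt.$$
Consider the tube of radius $w>0$ around a uniformly random line through $y$. It contains $z$ with probability comparable to $\min(1,w/|z-y|)^{d-1}$, with constants depending only on $d$. Since $m$ is nonnegative on tubes, averaging gives
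$$V_w^\nu(y)\le C_dV_w^{m^+}(y).\tag{8}$$

A set of finite $\mathcal H^{d-1}$-measure carries no nonzero measure of finite $(d-1)$-energy [11, Theorem 8.7]. Apply this to the restrictions of $\nu$ to the sets $\{V_0^\nu\le a\}$. It follows that $V_0^\nu=\infty$ holds $\nu$-a.e.

Since $m^+\perp\nu$, differentiation of measures [11, Chapter 2] gives $m^+(B(y,t))/\nu(B(y,t))\to0$ as $t\to0$, for $\nu$-a.e. $y$. Together these facts give $V_w^{m^+}(y)/V_w^\nu(y)\to0$ as $w\to0$, for $\nu$-a.e. $y$. By (8), $\nu=0$. □

### 6.3 Proof for Example 3.4

Let $m\in\mathcal S_r$, and let $K\subseteq A\times[0,1]^{d-1}$ be compact with $m^+(K)=0$. By the Hahn decomposition and inner regularity, it suffices to show $m^-(K)=0$.

Choose $R\ge1$ with $K\cup\operatorname{supp}m\subseteq B(0,R)$. Fix $\varepsilon\in(0,1)$ and a unit vector $e\in\mathbb R^{d-1}$, and write $z=(z_1,z')$. For $k\in\mathbb N$ put $\gamma:=2^{-k^3}$ and $w:=2^{-k}\gamma$. Every point of $A$ is within $w$ of $\gamma\mathbb Z$. For $c\in\gamma\mathbb Z$, let $P_c$ be the open $\varepsilon$-neighborhood of $\{z':z\in K,\ |z_1-c|\le w\}$. For $6R/\gamma<t<\varepsilon/w$, put
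$$U_{c,t}:=\{z\in B(0,R):\ z'-t(z_1-c)e\in P_c\}.$$

Under the map $z\mapsto z'-t(z_1-c)e$, the preimage of a closed box is an unbounded closed convex set. So the image of $m$ is a nonnegative measure, and $m(U_{c,t})\ge0$.

On $U_{c,t}$ we have $|z_1-c|\le3R/t<\gamma/2$, so these sets are disjoint for fixed $t$. They cover $K$ because $tw<\varepsilon$. Their union $U_t$ therefore satisfies $m^-(K)\le m^+(U_t)$.

A point of $U_{c,t}$ with $|z_1-c|\le\varepsilon/t$ lies in the $4\varepsilon$-neighborhood $K^{4\varepsilon}$ of $K$. All other points of $U_t$ satisfy
$$\varepsilon/t<\operatorname{dist}(z_1,\gamma\mathbb Z)\le3R/t.$$
Let $q\in\mathbb N$. Since $\gamma/w=2^k$, for large $k$ there are $q$ admissible values of $t$ for which these ranges are disjoint. Averaging over them gives
$$m^-(K)\le m^+(K^{4\varepsilon})+m^+(\mathbb R^d)/q.$$
Let $q\to\infty$ and then $\varepsilon\to0$. □

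### 6.4 Proof of Lemma 4.2

(i) Consider the event that exactly one of the first $n_j$ observations has level at least $j$, and that its label is $(j,g)$ with $g$ steep on $V$. Since $\sum_{l\ge j}p_l\le2/n_j$, this event has probability at least $c(1-2/n_j)^{n_j}\ge c/16$. On it, $\log L_{n_j}-\log g$ is $n_j\Gamma_j$-Lipschitz. By steepness, no point of $V$ maximizes $L_{n_j}$.

(ii) Fix $\rho>0$. Obtain $\widetilde L$ from $L_{n_j}$ by deleting the factors $g(\cdot)/g(0)$ of level at least $j$. Then $\widetilde L$ is the likelihood of the concave model in which all $G_l$, $l\ge j$, are replaced by $\{1\}$. Its logarithm is $n_j^2$-Lipschitz. The constant $\alpha(\theta)$ of this model is at most that of $Y$ alone, which is less than one and independent of $j$. By Lemma 5.2, with probability tending to one,
$$\widetilde L(\vartheta)<\widetilde L(\theta)\qquad\text{for all }\vartheta\text{ with }|\vartheta-\theta|=\rho.$$
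Along the subsequence, with probability at least $1-1/j-2n_j/n_{j+1}$, every deleted factor has level $j$ and is $1/j$-centered at $\theta$. If both events occur and $1/j\le\rho$, the displayed inequality also holds for $L_{n_j}$. Hence $|\widehat T_{n_j}-\theta|<\rho$. □

### 6.5 Proof of Lemma 4.3

Write $s$ and $u$ for the first two coordinates of $\theta$. The constants $C_1,C_2$ below depend only on $d,\delta,R$.

*Step 1: the fan.* Put $b:=7M$, $q:=\lceil e^{2bR}\rceil$, $\Delta:=\delta/(2Rq)$ and $w:=\Delta/b$. Define
$$h_a(\theta):=\frac1{4q}\exp\Big(b\min(s,2R)-\frac{|u-a\Delta s|}{w}\Big),\qquad a=1,\dots,q.$$
These functions are log-concave, with $\Lambda(h_a)\le b+2/w$ and $\sum_ah_a(0)=1/4$.

For $s\le1/b$ their sum is at most $e/4$. For $s>1/b$ the points $a\Delta s/w$ are more than one apart, so
$$\sum_ah_a(\theta)\le\frac{e^{2bR}}{4q}\cdot\frac2{1-e^{-1}}\le1.$$
Lemma 4.1 gives a concave partition $G'$ with $\Lambda(G')\le e^{C_1M}$ and members $g_a$ between $h_a/2$ and $2h_a$.

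*Step 2: confinement to a slab.* For $i=1,\dots,M$ put
$$\ell_i(\theta):=\big(1+e^{-i(3+(-1)^iu/\delta)}\big)^{-1},\qquad W_i:=\ell_1\cdots\ell_i,\qquad W_0:=1.$$
Both $\ell_i$ and $1-\ell_i$ are log-concave with $\Lambda\le i/\delta$. Let $G$ consist of the functions $W_{i-1}(1-\ell_i)$, $i\le M$, and $W_Mg$, $g\in G'$. Their sum telescopes to one. Moreover, $\Lambda(G)\le M^2/\delta+e^{C_1M}\le e^{C_2M}$, which is (a).

For $|u|\le\delta$ we have $W_M\ge1-\sum_{i\ge1}e^{-2i}\ge1/2$. So the members $W_Mg_a$ have mass at least $1/16$ at $0$. The point $z_a:=(2R,2Ra\Delta,0,\dots,0)$ lies in this slab. For $\vartheta\in B(0,R)$ we get
$$(W_Mg_a)(z_a)\ge\frac{e^{2bR}}{16q},\qquad(W_Mg_a)(\vartheta)\le\frac{e^{bR}}{2q}.$$
The logarithm of the ratio is at least $7MR-\log8>4MR\ge M|z_a-\vartheta|$. This is (b).

For $|u|\ge4\delta$ we have $\ell_i\le e^{-i}$ for all $i$ of one parity. Hence $W_i\le e^{-\lfloor i/2\rfloor^2}$, and
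$$\sum_{g\in G}g(\theta)\Lambda(g)\le\sum_{i\ge1}\frac{i^2}{\delta}e^{-\lfloor(i-1)/2\rfloor^2}+e^{C_2M-\lfloor M/2\rfloor^2}.$$
The right side is bounded in $M$, which proves (c). □

### 6.6 Proof of Lemma 4.4

If $K=\emptyset$, apply Lemma 4.1 with $q=0$ and $L=16/\eta^2$. Otherwise choose $b>0$ with
$$2\sqrt d/b<\min(\eta,r/8),\qquad(b-M)r/4>\log4.$$
Consider the closed cubes of a grid of mesh $1/b$ that meet $K$, and let $q$ be their number. Put $\varepsilon:=\eta e^{-br/2}/(4q)$. For such a cube $Q$ with center $y$, let $Q^*$ be the concentric open cube of side $2/b$, and let $B:=B(y,r/2)$.

*Step 1: a function peaking on $K\cap Q$.* Let $\mathcal C$ be the convex cone of finite sums
$$F=\sum_ic_i\,e^{-L_i\operatorname{dist}(\cdot,C_i)},\qquad c_i,L_i>0,$$
including the empty sum. Here each $C_i\subseteq B$ is compact and convex and contains a point $z_i\in\partial B$. We claim that some $F_Q\in\mathcal C$ satisfies
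$$F_Q>\tfrac12\text{ on }K\cap Q,\qquad F_Q\le1\text{ on }\mathbb R^d,\qquad F_Q\le\varepsilon\text{ outside }Q^*.\tag{9}$$

Let $p:B\to[\varepsilon,1]$ be continuous, equal to $1$ on $Q$ and to $\varepsilon$ outside $Q^*$. The metric projection onto $B$ does not increase distances to the sets $C_i$. It maps the exterior of $B$ into $\partial B$, which is disjoint from $Q^*$. So it suffices to find $F\in\mathcal C$ with $F>1/2$ on $K\cap Q$ and $F<p$ on $B$.

Suppose there is none. Then the cone $\{(F|_{K\cap Q},F|_B):F\in\mathcal C\}$ is disjoint from the open convex set
$$\mathcal W:=\{(v_1,v_2)\in C(K\cap Q)\times C(B):\ v_1>1/2,\ v_2<p\}.$$
By the Hahn–Banach and Riesz theorems, there is a functional $\int v_2\,d\sigma-\int v_1\,d\nu$ that is nonnegative on the cone and negative on $\mathcal W$. The set $\mathcal W$ is stable under increasing $v_1$ and decreasing $v_2$, so $\nu\ge0$ and $\sigma\ge0$. Letting $(v_1,v_2)\to(1/2,p)$ gives
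$$\sigma(K\cap Q)\le\int p\,d\sigma\le\tfrac12\nu(K\cap Q).$$
Since $p>0$ and the functional is nonzero, we have $\nu\ne0$. Thus $m:=\sigma-\nu$ satisfies $m(K\cap Q)<0$.

On the other hand, $\int e^{-L\operatorname{dist}(\cdot,C)}\,dm\ge0$ for every $L>0$ and every compact convex $C\subseteq B$ meeting $\partial B$. Letting $L\to\infty$ gives $m(C)\ge0$. A closed convex set of diameter greater than $r$ either misses $B$ or intersects it in a set of this kind. So $m\in\mathcal S_r$. This contradicts the $r$-thinness of $K$ and proves (9).

*Step 2: tilting.* Put $A:=2^de^{\sqrt d}+1$. For each cube $Q$ and each term of $F_Q$, define
$$h_{Q,i}(\vartheta):=\frac{c_i}{A}\,e^{-L_i\operatorname{dist}(\vartheta,C_i)}\,e^{b(r/2-|\vartheta-z_i|)}.$$
These functions are log-concave with Lipschitz logarithms. The last factor lies in $[e^{-\sqrt d},e^{\sqrt d}]$ on $Q^*$ and is at most $e^{br/2}$ everywhere. Each point lies in at most $2^d$ of the cubes $Q^*$. By (9),
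$$\sum_{Q,i}h_{Q,i}\le A^{-1}\big(2^de^{\sqrt d}+q\varepsilon e^{br/2}\big)\le1.$$
Apply Lemma 4.1 with a sufficiently large $L\ge16/\eta^2$. Let $g_{Q,i}$ be the members corresponding to the $h_{Q,i}$.

If $\theta\in K\cap Q$, the members $g_{Q,i}$ belonging to $Q$ have mass at least $c_d:=e^{-\sqrt d}/(4A)$ at $\theta$. For $\vartheta\in B(\theta,r/8)$ we have $|\vartheta-z_i|\ge r/4$, and therefore
$$\log g_{Q,i}(z_i)-\log g_{Q,i}(\vartheta)\ge b|\vartheta-z_i|-\log4>M|\vartheta-z_i|.$$
This proves (a).

If $\operatorname{dist}(\theta,K)\ge\eta$, then $\theta$ lies in no $Q^*$. So all the $g_{Q,i}$ together have mass at most $2q\varepsilon e^{br/2}=\eta/2$ at $\theta$. By Lemma 4.1, the other members that are not $\eta$-centered at $\theta$ have mass at most $\eta/4$. This proves (b). □

## References

[1] R. R. Bahadur. Examples of inconsistency of maximum likelihood estimates. *Sankhyā* 20 (1958), 207–210.

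[2] E. Bishop. A general Rudin–Carleson theorem. *Proc. Amer. Math. Soc.* 13 (1962), 140–143.

[3] V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

[4] J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, CNRS, Paris, 1949, 23–27.

[5] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS* 2016; arXiv:1608.04414.

[6] S. J. Haberman. Concavity and estimation. *Ann. Statist.* 17 (1989), 1631–1661.

[7] F. R. Hampel. A general qualitative definition of robustness. *Ann. Math. Statist.* 42 (1971), 1887–1896.

[8] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[9] V. Krätschmer, A. Schied and H. Zähle. Domains of weak continuity of statistical functionals with a view toward robust statistics. *J. Multivariate Anal.* 158 (2017), 1–19. Numbering refers to arXiv:1511.08677.

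[10] L. Le Cam. Maximum likelihood: an introduction. *Internat. Statist. Rev.* 58 (1990), 153–171.

[11] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[12] W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* 20 (1992), 1514–1533.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973), 335–343.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] P. Shmerkin and V. Suomala. Sets which are not tube null and intersection properties of random measures. *J. London Math. Soc.* 91 (2015), 405–422. Numbering refers to arXiv:1204.5883.

[16] H. Zähle. A definition of qualitative robustness for general point estimators, and examples. *J. Multivariate Anal.* 143 (2016), 12–31.
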